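# The Price of Learning a Terminal Cost Online for Time-Varying Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—A good terminal cost lets model predictive control (MPC) work with a short horizon, which motivates learning it in closed loop. We ask what this learning costs. The plant is a deterministic time-varying linear system with $n$ states and quadratic stage costs no smaller than $|x|^2$. Its model is known exactly for the next $N$ steps and not beyond. All stages share an unknown valid terminal cost bounded by $\Lambda|x|^2$. Without constraints, learning achieves a finite cost for every $N\ge1$. For each fixed $n\ge4$, the logarithm of the best worst-case cost has the exact order $\log\Lambda+(\Lambda/N)^{(n-3)/2}$. The lower bound holds for every controller, already with one input. The upper bound uses terminal costs that move little in the Thompson metric, and its construction is not computationally efficient. If the unknown terminal cost is quadratic, one BFGS-type update per step gives a cost polynomial in $\Lambda$ for every horizon. Under convex constraints, this update ensures recursive feasibility and exponential convergence from an explicit set of initial states. For time-invariant plants with the origin interior to the constraints, its inputs also become optimal without excitation.

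**Index Terms**—Model predictive control, terminal cost learning, Thompson metric, minimax lower bounds, quasi-Newton methods.

## I. Introduction

The terminal cost of a predictive controller stands for everything that happens after the horizon. If it is a control Lyapunov function that decreases by at least the stage cost, every horizon is stabilizing [2]. If it is omitted, the standard guarantee requires a horizon of order $\Lambda\log\Lambda$, where $\Lambda$ bounds the ratio of the infinite-horizon cost to the state cost [3]. It is therefore attractive to keep the horizon short and learn the terminal cost while the plant runs.

Baltussen, Lawrence, Katriniok, Mesbah and Heemels [1] formulate this idea as policy iteration. They prove conditional convergence for the linear quadratic regulator (LQR), using a Thompson-metric contraction with factor $1-1/\Lambda$. Their constrained algorithm needs informative data, discards samples with active constraints, and damps or delays unsafe updates. They present the LQR as a test case, since the Riccati equation already supplies its best terminal cost. The motivating question remains. When a valid terminal cost exists but cannot be computed in advance, can learning replace lookahead, and at what closed-loop cost?

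We study this question for linear plants whose matrices change arbitrarily and are revealed only $N$ steps ahead. For unconstrained plants, learning always succeeds, even with $N=1$. From four states on, however, a cost polynomial in $\Lambda$ requires nearly the horizon that suffices without any terminal cost. The obstruction is the number of shapes that a nonquadratic Lyapunov function can have. When a quadratic one exists, a rank-two update suffices, also under constraints.

### A. Related Work

*1) Terminal Costs for Changing Models.* When the set of possible models is known, common Lyapunov functions can be designed from it [4], and norms are the natural general class [5]. Here that set is unknown. Qu et al. [6] stabilize time-varying plants online when the input matrix, possibly stacked over the preview, has full row rank. Lin et al. [7] bound the cost of predictive control under uniform controllability and a sufficiently long horizon. Forward-propagating Riccati equations need no preview, but their stability result in [8] assumes a stable quasi-dual system. They are used to adapt MPC terminal costs in [9]. Our upper bounds require no rank, controllability, variation-rate or horizon condition.

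*2) Limits of Online Control.* Chen and Hazan [10] prove an exponential lower bound when the model itself is unknown. Model chasing stabilizes unknown time-varying plants [11] and was recently shown to be minimax optimal for a scalar problem [12]. In our problem the current model is known, and the unknown object is the Lyapunov function. We know of no published matching bounds for this problem.

*3) Borrowed Tools.* We average Lyapunov functions in the dual space, as in [13]. Lemma 5 combines the perturbed-leader argument of Kalai and Vempala [14] with ideas from metrical task systems on trees [15] and Steiner-point chasing [16]. The exponent comes from the entropy of convex bodies [17], [18]. Section V uses the trace and log-determinant potential of Byrd and Nocedal [19]. Learning from costates goes back to Werbos [20], and worst-case analysis of temporal differences to Schapire and Warmuth [21].

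### B. Contributions

All results concern the deterministic setting of Section II.

**1. Learning an Arbitrary Terminal Cost.** For unconstrained plants with a common valid terminal cost below $\Lambda|x|^2$, we construct a controller with finite cost for every $N$ (Theorem 1). It uses $\Lambda$ and enumerates a large finite set of candidates.

**2. The Exact Order of the Price.** We prove a lower bound for all controllers (Theorem 2). For $n\ge4$, the two bounds determine the logarithm of the minimax cost up to factors depending only on $n$ (Corollary 1). The cost is polynomial in $\Lambda$ for $n=2$. For $n=3$ our bounds leave a gap.

**3. A Safe Update for Constrained MPC.** Given convex constraints and an unknown quadratic terminal cost that is valid on a sublevel set, we give an explicit update with a cost guarantee on a smaller sublevel set (Theorem 3). It uses data with active constraints and needs no terminal constraint, damping, waiting or excitation.

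### C. Notation

We write $|\cdot|$ for the Euclidean norm. A *squared norm* is the square of any norm on $\mathbb R^n$. Its dual
$$V^*(p):=\sup_x\,\{2p^\top x-V(x)\}$$
is the square of the dual norm. The Thompson distance between squared norms is
$$d_T(V,V'):=\sup_{x\ne0}\,|\log V(x)-\log V'(x)|.$$
Duality reverses the pointwise order and preserves $d_T$. The symbol $C$ denotes positive constants that depend only on $n$ and may change between occurrences. Throughout, $n\ge2$ and $\Lambda\ge2$.

## II. Online Learning of Terminal Costs

### A. Plants with Limited Preview

A *plant* is a sequence of stages
$$x_{t+1}=A_tx_t+B_tu_t,\qquad \ell_t(x,u)=x^\top Q_tx+u^\top R_tu,$$
with $x_t\in\mathbb R^n$, any number of inputs, $Q_t\succeq I$ and $R_t\succ0$. A controller has *preview* $N$ if $u_t$ depends only on $x_0$ and the stages $0,\dots,t+N-1$. Constraints are introduced in Section V.

### B. Certificates and the Minimax Cost

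The Bellman operator of stage $t$ is
$$(T_tV)(x):=\inf_u\,\{\ell_t(x,u)+V(A_tx+B_tu)\}.$$
A *certificate* is a function $W:\mathbb R^n\to[0,\infty)$ with $T_tW\le W$ for all $t$. Thus it is a terminal cost that is valid at every stage. Quadratic certificates are common Riccati supersolutions in the sense of [1].

Let $\mathcal F_n(\Lambda)$ be the set of plants that have a certificate with $W(x)\le\Lambda|x|^2$. No regularity of $W$ is assumed. The assumption holds whenever a controller that knows the set of stages, and sees only the current one, can guarantee the cost $\Lambda|x_0|^2$ for every sequence drawn from that set. Indeed, the least cost that can be guaranteed in this way is a certificate.

Define
$$\mathcal V_n(\Lambda,N):=\inf_{\text{controllers with preview }N}\ \ \sup_{\text{plants in }\mathcal F_n(\Lambda),\ |x_0|=1}\ \ \sum_{t\ge0}\ell_t(x_t,u_t).$$
If the certificate were disclosed, this value would be at most $\Lambda$. Any excess is the price of learning.

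> **Problem Statement:** Is $\mathcal V_n(\Lambda,N)$ finite for short horizons, and how does it depend on $\Lambda$ and $N$? If a quadratic certificate exists, can constrained MPC learn its terminal cost safely by a simple update?

## III. Terminal Costs in the Thompson Metric

We divide time into blocks of length $N$. The Bellman operator of block $k$ is
$$\mathcal T_k:=T_{kN}T_{kN+1}\cdots T_{kN+N-1}.$$
A squared norm $V$ is *valid for block $k$* if $\mathcal T_kV\le V$. For squared norms, the infima in these operators are attained because $R_t\succ0$.

### A. The Set of Valid Terminal Costs

**Lemma 1 (Reduction to norms).** *Every plant in $\mathcal F_n(\Lambda)$ has a certificate $W$ that is a squared norm with $|x|^2\le W(x)\le\Lambda|x|^2$.*

*Proof.* Let $W_0=0$ and $W_{j+1}=\sup_tT_tW_j$. By induction, these functions are convex, even, homogeneous of degree two, nondecreasing in $j$, and bounded by the given certificate. Also $W_1\ge|x|^2$. Their limit $W$ is therefore a squared norm with the stated bounds.

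By Dini's theorem, convergence is uniform on the unit sphere. For each $\eta>0$, some $j$ thus satisfies $W\le(1+\eta)W_j$. Then $T_tW\le(1+\eta)T_tW_j\le(1+\eta)W$. Let $\eta\downarrow0$. ∎

The preview determines how accurately a certificate must be learned. Put
$$\nu:=\min\{1,N/\Lambda\},\qquad\varepsilon:=\nu/12 .$$

**Lemma 2 (Margin).** *Let $W$ be as in Lemma 1. Every squared norm $V$ with $d_T(V,2W)\le\varepsilon$ is valid for every block.*

*Proof.* Starting from $x$, apply over one block the inputs that attain $T_tW$. Let $c$ be their cost and $z$ the final state. Then $c+W(z)\le W(x)$. Since $\ell_t\ge W/\Lambda$, also
$$W(z)\le(1-1/\Lambda)^NW(x)\le(1-\nu/2)W(x).$$
Using $e^\varepsilon\le1+2\varepsilon$, we obtain
$$
\begin{aligned}
c+V(z)&\le W(x)+(2e^\varepsilon-1)W(z)\le(2+4\varepsilon-\nu/2)W(x)\\
&=2(1-\varepsilon)W(x)\le V(x).\qquad∎
\end{aligned}
$$

**Lemma 3 (Dual averaging).** *Let the squared norms $V_1,\dots,V_q$ be valid for block $k$. If $w_i>0$ and $\sum_iw_i\le1$, then $V:=(\sum_iw_iV_i^*)^*$ is valid for block $k$.*

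*Proof.* The conjugate of a sum of finite convex functions is the attained infimal convolution of their conjugates [22, Thm. 16.4]. Hence
$$V(x)=\min\Big\{\sum_iw_iV_i(\xi_i):\ \sum_iw_i\xi_i=x\Big\}.$$
Take minimizing $\xi_i$. For each $i$, take block inputs from $\xi_i$ with cost $c_i$ and final state $z_i$ such that $c_i+V_i(z_i)\le V_i(\xi_i)$.

Apply the weighted sum of these inputs from $x$. The final state is $z=\sum_iw_iz_i$, so $V(z)\le\sum_iw_iV_i(z_i)$. By convexity and $\ell_t(0,0)=0$, the cost is at most $\sum_iw_ic_i$. Adding the two bounds proves the claim. ∎

### B. Covering the Candidates

Let $r:=1+\log n$. The *cell* with center $G\succ0$ is the set of squared norms within distance $r$ of $x^\top Gx$.

**Lemma 4 (Covering).** *There are $M\le(C\Lambda)^{n^2}$ cells, with centers $I/n\preceq G_i\preceq3\Lambda I$, that cover all squared norms between $2|x|^2$ and $2\Lambda|x|^2$. For $0<\delta\le r$, each cell contains a $\delta$-net of cardinality at most $\exp(C\delta^{-(n-1)/2})$.*

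*Proof.* By John's theorem [23], every squared norm $V$ satisfies $x^\top Gx\le V(x)\le n\,x^\top Gx$ for some $G\succ0$. Here $(2/n)I\preceq G\preceq2\Lambda I$. Round the entries of $G$ to multiples of $n^{-2}$. The change has operator norm at most $1/(2n)$, and so has Thompson size less than one. This gives the centers.

In a given cell, choose coordinates in which the center is $I$. On the unit sphere, $\sqrt{V^*}$ takes values in $[e^{-r/2},e^{r/2}]$, and it is the support function of $\{V\le1\}$. Thus $d_T$ is equivalent, up to factors $C$, to the Hausdorff distance between unit balls.

Bronshtein's theorem [18] states that the convex compact subsets of a fixed ball can be covered by $\exp(C\delta^{-(n-1)/2})$ Hausdorff balls of radius $\delta$. Apply it with radius $\delta/C$, and pick one element of the cell from each ball that meets the cell. ∎

### C. Following a Shrinking Set

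Candidates are eliminated as stages are revealed. We need an average of the survivors whose total movement is small. Define
$$
E_n(s):=\begin{cases}0,&n=2,\\ \log^2(2+s),&n=3,\\ s^{(n-3)/2},&n\ge4.\end{cases}
$$

Fix a cell with center $G$. Let $\delta_j=r2^{-j}$, and let $h$ be the least integer with $\delta_h\le\varepsilon$. Let $\mathcal N_0$ consist of the center. For $1\le j\le h$, let $\mathcal N_j$ be a $\delta_j$-net from Lemma 4. We call the elements of $\mathcal N_h$ *leaves*.

**Lemma 5 (Slowly moving average).** *To every nonempty set $S$ of leaves one can assign a convex combination $H_S$ of $\{V^*:V\in S\}$ such that, for all nonempty sets $S_0\supseteq S_1\supseteq\cdots$,*
$$\sum_kd_T(H_{S_k},H_{S_{k+1}})\le\Sigma:=C\big(1+E_n(\Lambda/N)\big).\tag{1}$$

*Proof.* Give each element of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $\delta_{j-1}$. Two leaves with the same ancestor at level $j-1$ are then within distance $8\delta_j$.

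Let $a_j=1+\log|\mathcal N_j|$ and $s_j=\sqrt{\delta_j/a_j}$. Attach to each node of level $j\ge1$ an independent exponential random variable with mean $s_j$. The score of a leaf is the sum of the variables on its path to the root. Let $V_S$ be the almost surely unique leaf of highest score in $S$, and let $Z_S$ be its score. Set
$$H_S:=\mathbb E\,V_S^*.$$
The expected maximum of $q$ independent exponential variables with mean one is at most $1+\log q$. Therefore
$$0\le\mathbb EZ_S\le\sum_js_ja_j.\tag{2}$$

We claim that, for nonempty $S'\subseteq S$,
$$\Pr(V_S\text{ and }V_{S'}\text{ have different level-}j\text{ ancestors})\le\frac{\mathbb E(Z_S-Z_{S'})}{s_j}.\tag{3}$$
Condition on all variables outside level $j$. For $v\in\mathcal N_j$, write $\xi_v+g_v$ and $\xi_v+g'_v$ for the highest scores of its descendants in $S$ and $S'$. Here $\xi_v$ is the variable at $v$, and $g_v\ge g_v'\ge-\infty$ are now fixed.

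Fix $v$ with $g_v$ finite, and condition also on the other variables of level $j$. Up to a null event, $v$ is the ancestor of $V_S$ exactly when
$$\xi_v>\tau:=\max\Big\{0,\ \max_{w\ne v}(\xi_w+g_w)-g_v\Big\}.$$
Given this event, $\eta:=\xi_v-\tau$ is exponential with mean $s_j$, and $v$ leads all other nodes by at least $\eta$. Put $\Delta=g_v-g'_v\in[0,\infty]$. The ancestor can change only if $\eta\le\Delta$, whereas $Z_S-Z_{S'}\ge\min\{\eta,\Delta\}$. Moreover,
$$\Pr(\eta\le\Delta)=1-e^{-\Delta/s_j}=\mathbb E\min\{\eta,\Delta\}/s_j.$$
Averaging and summing over $v$ proves (3).

Where $p^\top G^{-1}p=1$, all duals from the cell take values in $[e^{-r},e^r]$. Comparing differences of values with differences of logarithms gives
$$d_T(H_S,H_{S'})\le e^{2r}\,\mathbb E\,d_T(V_S,V_{S'})\le8e^{2r}\Big(\sum_j\frac{\delta_j}{s_j}\Big)\mathbb E(Z_S-Z_{S'}).$$
The right-hand side telescopes along the sets $S_k$. By (2), the sum in (1) is at most
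$$8e^{2r}\Big(\sum_{j=1}^h\sqrt{\delta_ja_j}\Big)^2\le C\Big(\sum_{j=1}^h2^{j(n-3)/4}\Big)^2.$$
Finally, $2^h\le24r\max\{1,\Lambda/N\}$, which gives (1). ∎

## IV. The Price of Learning

### A. A Learning Controller for Every Horizon

The following controller is deterministic, since randomness enters only through the expectations that define $H_S$.

> **Terminal Cost Learning by Elimination.** At time $kN$:
>
> **1. Elimination.** In each cell $i$, let $S_{i,k}$ be the set of leaves that are valid for blocks $0,\dots,k$.
>
> **2. Weighting.** If $S_{i,k}$ is empty, set $w_{i,k}=0$ and omit the cell. Otherwise set $H_{i,k}=H_{S_{i,k}}$ and
> $$w_{i,k}=\frac1M\exp\Big(-\sum_{l<k}d_T(H_{i,l},H_{i,l+1})\Big).$$
>
> **3. Planning.** Solve the $N$-step problem with terminal cost $V_k=H_k^*$, where $H_k=\sum_iw_{i,k}H_{i,k}$. Apply its $N$ inputs.

**Theorem 1 (Upper bound).** *For every $N\ge1$ and every plant in $\mathcal F_n(\Lambda)$, this controller is well defined and*
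$$\boxed{\ \sum_{t\ge0}\ell_t(x_t,u_t)\le\exp\Big(C\big[\log\Lambda+E_n(\Lambda/N)\big]\Big)\,|x_0|^2.\ }$$

*Proof.* By Lemmas 1, 2 and 4, some leaf is never eliminated. By Lemma 5, its cell always has weight at least $e^{-\Sigma}/M$. The matrices $X_k:=\sum_iw_{i,k}G_i^{-1}$ are therefore nonincreasing and satisfy
$$\frac{e^{-\Sigma}}{3\Lambda M}I\preceq X_k\preceq nI,\qquad H_k(p)\ge e^{-r}p^\top X_kp.\tag{4}$$

We next bound the change of the terminal cost. If cell $i$ survives block $k+1$, put $\Delta=d_T(H_{i,k},H_{i,k+1})$. Then
$$w_{i,k}H_{i,k}-w_{i,k+1}H_{i,k+1}\le(1-e^{-2\Delta})w_{i,k}H_{i,k}\le2(w_{i,k}-w_{i,k+1})H_{i,k}.$$
The outer inequality also holds if the cell becomes empty. Summing over the cells gives
$$H_k(p)-H_{k+1}(p)\le2e^r\,p^\top(X_k-X_{k+1})p.$$
By (4) and Bernoulli's inequality,
$$\frac{H_k}{H_{k+1}}\le1+2e^{2r}\lambda_{\max}\big(X_{k+1}^{-1}(X_k-X_{k+1})\big)\le\Big(\frac{\det X_k}{\det X_{k+1}}\Big)^{2e^{2r}}=:\mu_k.$$
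Hence $V_{k+1}\le\mu_kV_k$, with $\mu_k\ge1$.

Let $c_k$ be the cost incurred in block $k$. Lemma 3 shows that $V_k$ is valid for this block, so
$$c_k+\mu_k^{-1}V_{k+1}(x_{(k+1)N})\le V_k(x_{kN}).$$
Divide by $\prod_{l<k}\mu_l$ and sum over $k$. With (4), this yields
$$\sum_kc_k\le V_0(x_0)\prod_k\mu_k\le3e^{r+\Sigma}\Lambda M\,\big(3n\Lambda Me^{\Sigma}\big)^{2ne^{2r}}|x_0|^2.$$
The bounds on $M$ and $\Sigma$ complete the proof. ∎

### B. A Lower Bound for Every Controller

We now hide one sign in each of many small caps of the unit sphere. The plant visits the caps in turn. In each cap, the controller must act just before the sign enters its preview.

**Theorem 2 (Lower bound).** *Let $\Lambda\ge160N$ and $|x_0|=1$. For every possibly randomized controller with preview $N$, there is a single-input plant in $\mathcal F_n(\Lambda)$ with $Q_t=I$, $R_t=1$, $\|A_t\|\le2$ and $\|B_t\|\le1$ such that*
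$$\boxed{\ \mathbb E\sum_{t\ge0}\ell_t(x_t,u_t)\ge\frac{\Lambda}{80}\exp\Big(\frac1{16}\Big(\frac{\Lambda}{160N}\Big)^{(n-3)/2}\Big).\ }$$

*Proof.* Put $\theta=\sqrt{10N/\Lambda}\le1/4$ and $\kappa=\sqrt{1-10/\Lambda}$.

*The hidden norm.* Choose a maximal family of unit vectors $v_1,\dots,v_m$ with $|v_i\pm v_j|\ge4\theta$ for $i\ne j$. The caps of chordal radius $4\theta$ around the points $\pm v_j$ cover the sphere. A cap of chordal radius $\rho\le1$ has normalized area at most $\rho^{n-1}/2$. Hence
$$m\ge(4\theta)^{-(n-1)}.\tag{5}$$

Choose unit vectors $w_j\perp v_j$. For signs $\sigma\in\{-1,1\}^m$, define
$$b_j=v_j+\sigma_j\theta w_j,\qquad y_j=v_j-\sigma_j\theta w_j,$$
$$\|x\|_\sigma=\max\Big\{\frac{|x|}2,\ \max_{1\le j\le m}|b_j^\top x|\Big\}.$$
We have $|b_j|^2=|y_j|^2=1+\theta^2$ and $b_j^\top y_j=1-\theta^2$. For $i\ne j$, the bound $|b_i\pm y_j|\ge2\theta$ gives $|b_i^\top y_j|\le1-\theta^2$. Since also $|y_j|/2\le1-\theta^2$,
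$$\|y_j\|_\sigma=1-\theta^2.\tag{6}$$

*The plant.* Let $b_0=x_0/2$. At time $(j-1)N$, for $1\le j\le m$, use
$$A=\frac{\kappa}{1-\theta^2}\,v_jb_{j-1}^\top,\qquad B=w_j.$$
At all other times use $A=\kappa I$ and $B=0$.

At a stage of the first kind, write $Ax=\alpha v_j$ and choose $u=-\sigma_j\theta\alpha$. The successor is $x^+=\alpha y_j$. By (6),
$$\|x^+\|_\sigma=\kappa|b_{j-1}^\top x|\le\kappa\|x\|_\sigma,\qquad |u|\le\|x\|_\sigma.$$
At the other stages, $u=0$ gives the same bounds. In both cases $\ell_t(x,u)\le5\|x\|_\sigma^2$. Thus $W=(\Lambda/2)\|\cdot\|_\sigma^2$ is a certificate, and $W\le\Lambda|x|^2$.

*The cost.* Draw the signs independently and uniformly. Because $w_j\perp v_j$, every choice of inputs gives
$$v_j^\top x_{jN}=\frac{\kappa^N}{1-\theta^2}\,b_{j-1}^\top x_{(j-1)N}.$$
The last input that affects $x_{jN}$ is chosen at time $(j-1)N$. At that time the controller has seen only the stages before $jN$, and these do not involve $\sigma_j$. So $x_{jN}$ is independent of $\sigma_j$. Averaging over this sign gives
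$$\mathbb E(b_j^\top x_{jN})^2\ge\mathbb E(v_j^\top x_{jN})^2=\frac{\kappa^{2N}}{(1-\theta^2)^2}\,\mathbb E(b_{j-1}^\top x_{(j-1)N})^2.$$
Since $\kappa^{2N}\ge1-\theta^2$, the factor is at least $e^{\theta^2}$. Iterating,
$$\mathbb E|x_{mN}|^2\ge\tfrac18e^{m\theta^2}.\tag{7}$$
The cost from time $mN$ onward is at least $(\Lambda/10)|x_{mN}|^2$. By (5), the claimed bound holds on average over the signs, and hence for some fixed choice of them. ∎

### C. The Trade-off between Horizon and Learning

**Corollary 1 (Exact order).** *For each $n\ge4$ there is a constant $C$ such that, for all $\Lambda\ge2$ and $N\ge1$,*
$$\boxed{\ \frac1C\le\frac{\log\mathcal V_n(\Lambda,N)}{\log\Lambda+(\Lambda/N)^{(n-3)/2}}\le C.\ }$$
*In particular, $\mathcal V_n(\Lambda,N(\Lambda))$ is polynomially bounded as $\Lambda\to\infty$ if and only if*
$$N(\Lambda)=\Omega\big(\Lambda/(\log\Lambda)^{2/(n-3)}\big).$$
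*In lower dimensions, $\Lambda\le\mathcal V_2\le\Lambda^C$ and $\Lambda\le\mathcal V_3\le\Lambda^Ce^{C\log^2(2+\Lambda/N)}$.*

*Proof.* Theorem 1 gives the upper bounds. The plant $A_t=\sqrt{1-1/\Lambda}\,I$, $B_t=0$, $Q_t=I$ shows that $\mathcal V_n\ge\Lambda$. For $n\ge4$ this suffices when $\Lambda<160N$. Otherwise, combine it with Theorem 2. ∎

*Remark 1 (State constraints).* Impose $|x_t|\le1$ on the plants of Theorem 2. A controller that knows the certificate is feasible whenever $|x_0|\le1/3$. By (7) and scaling, a controller with preview $N$ can be feasible on all these plants only if $|x_0|^2\le8e^{-m\theta^2}$. No safeguard on the updates can prevent this loss of feasible region. □

*Remark 2 (Structured certificates).* Suppose that $2W$ is known to lie within $\varepsilon$ of one of $M$ given squared norms between $|x|^2$ and $3\Lambda|x|^2$. Give each its own cell, centered at its John quadratic. The proof of Theorem 1 then applies with $\Sigma=0$ and gives the cost bound $(\Lambda M)^C|x_0|^2$. For polyhedral norms with at most $f$ facets, rounding the facet normals gives $M\le\Lambda^{Cf}$. For fixed $f$, the price is therefore polynomial. □

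## V. Model Predictive Control

We now add constraints and assume a quadratic certificate. Enumeration can then be replaced by a matrix update within ordinary receding-horizon operation.

### A. Problem Formulation

Impose $(x_t,u_t)\in\mathbb Z_t$, where $\mathbb Z_t$ is closed and convex, contains the origin, and is revealed with stage $t$.

Let $W(x)=x^\top\bar Px$ with $I\preceq\bar P\preceq\Lambda I$, and let $\bar c\in(0,\infty]$. We call $(\bar P,\bar c)$ a *quadratic certificate* if, for every $t$ and every $x$ with $W(x)<\bar c$, some $u$ satisfies
$$(x,u)\in\mathbb Z_t,\qquad\ell_t(x,u)+W(A_tx+B_tu)\le W(x).\tag{8}$$
The controller knows none of $\bar P$, $\bar c$ and $\Lambda$.

At time $t$ it solves
$$J_t:=\min\ \sum_{s=t}^{t+N-1}\ell_s(x_{s|t},u_{s|t})+x_{t+N|t}^\top P_t\,x_{t+N|t},\tag{9}$$
subject to the dynamics, the constraints and $x_{t|t}=x_t$. It applies the first input. There is no terminal constraint, and the minimizer is unique when the problem is feasible.

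### B. Terminal Cost Update from Costates

We split the horizon at the time where the previous plan ended. This time is $\tau_t=t+N-1$ for $t\ge1$, and we put $\tau_0=0$.

A *head* is an admissible trajectory from $x_t$ over the stages $t,\dots,\tau_t-1$. It may contain no stages. A *tail* is an admissible trajectory over the remaining stages of (9), from any initial state. Let $F_{\rm head}(\xi)$ be the least cost of a head ending at $\xi$. Let $F_{\rm tail}(\xi)$ be the least cost of a tail starting at $\xi$, including the terminal cost.

The update uses the following data.

- The previous plan without its first stage is a head. Its stage cost is $c_t$ and its final state is $z_t$. Initially, $c_0=0$ and $z_0=x_0$.
- The head of the new plan has stage cost $c_t'$ and final state $z_t'$.
- A *costate* is a vector $\lambda_t$ with $2\lambda_t\in\partial F_{\rm tail}(z_t')$ and $-2\lambda_t\in\partial F_{\rm head}(z_t')$.

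For polyhedral constraints, $2\lambda_t$ is, up to sign, the multiplier of the equation that defines $x_{\tau_t|t}$ in (9).

> **Alternating BFGS Update.** Choose $P_{-1}=P_0\succ0$. At each time with $x_t\ne0$, solve (9), apply the first input, and set
> $$P_{t+1}=P_{t-1}-\frac{P_{t-1}z_tz_t^\top P_{t-1}}{c_t+z_t^\top P_{t-1}z_t}+\frac{J_t\,\lambda_t\lambda_t^\top}{(c_t'+\lambda_t^\top z_t')^2}.\tag{10}$$
> Once $x_t=0$, apply zero inputs.

Two matrices take turns: one is used for planning while the other is corrected. The costate of a plan at its final state is therefore still exact when it is subtracted one step later. For $N=1$ without constraints, (10) is the BFGS update of $P_{t-1}$ with secant pair $(x_t,\lambda_t)$.

### C. Feasibility, Cost and Convergence

Write $\|p\|_*^2=p^\top\bar P^{-1}p$ and
$$D(P):=\operatorname{tr}(\bar P^{-1}P)-\log\det(\bar P^{-1}P)-n\ge0.$$
For $P\succ0$, $c\ge0$ and $b:=c+z^\top Pz>0$, define
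$$\Phi(P,c,z):=D(P)+1+\log b-\frac{c+\|Pz\|_*^2}{b}.$$

**Lemma 6 (Rank-two update).** *Let $\gamma\in\mathbb R$ and $g\in\mathbb R^n$ satisfy $\omega:=\gamma\sqrt c+g^\top z\ne0$. Then $P^+:=P-Pzz^\top P/b+gg^\top$ is positive definite and*
$$D(P^+)+1+\log\omega^2-\gamma^2-\|g\|_*^2\le\Phi(P,c,z).\tag{11}$$
*In particular,*
$$\log(c+W(z))\le\Phi(P,c,z).\tag{12}$$

*Proof.* Put $\hat P=\operatorname{diag}(1,P)$, $\hat z=(\sqrt c,z)$ and $\hat g=(\gamma,g)$. Consider
$$\hat P-\hat P\hat z\hat z^\top\hat P/b+\hat g\hat g^\top.$$
The first two terms form a positive semidefinite matrix whose kernel is spanned by $\hat z$. The whole matrix is thus positive definite. A congruence that takes $\hat P$ to the identity shows that its determinant is $(\omega^2/b)\det P$.

Its diagonal blocks are $1-c/b+\gamma^2$ and $P^+$. Fischer's inequality gives
$$(\omega^2/b)\det P\le(1-c/b+\gamma^2)\det P^+\le e^{\gamma^2-c/b}\det P^+.$$
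Together with
$$\operatorname{tr}(\bar P^{-1}P^+)=\operatorname{tr}(\bar P^{-1}P)-\|Pz\|_*^2/b+\|g\|_*^2,$$
this proves (11). For (12), take $(\gamma,g)=(\sqrt c,\bar Pz)/\sqrt{c+W(z)}$. ∎

**Lemma 7 (Costate bound).** *Suppose that (8) holds, $x_t\ne0$, $P_t\succ0$ and $c_t+W(z_t)<\bar c$. Then (9) is feasible and a costate exists. For every costate, $\hat J:=c_t'+\lambda_t^\top z_t'\ge J_t>0$, and the pair $(\gamma,g):=(\sqrt{J_t}/\hat J)(\sqrt{c_t'},\lambda_t)$ satisfies*
$$\gamma\sqrt{c_t}+g^\top z_t\ge\sqrt{J_t},\qquad\gamma^2+\|g\|_*^2\le a^2/J_t,\tag{13}$$
*where $a^2:=\ell_t(x_t,u_t)+c_{t+1}+\|P_tz_{t+1}\|_*^2$.*

*Proof.* By (8), $F_{\rm tail}$ is finite near $z_t$, and $F_{\rm head}(z_t)$ is finite. So (9) is feasible. For proper convex functions, one of which is finite near a point in the domain of the other, the subdifferential of the sum is the sum of the subdifferentials [22, Thm. 23.8]. Since $z_t'$ minimizes $F_{\rm head}+F_{\rm tail}$, a costate exists.

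Represent a trajectory by the stacked vectors $(Q_s^{1/2}x_s,R_s^{1/2}u_s)$, whose squared length is its stage cost. Let $y'$ and $\eta'$ represent the head and tail of the new plan.

By the definition of $\lambda_t$, the new head minimizes $|y|^2+2\lambda_t^\top\xi$ over all heads $y$ with final state $\xi$. The new tail minimizes $|\eta|^2+\zeta^\top P_t\zeta-2\lambda_t^\top\xi$ over all tails $\eta$ with endpoints $\xi$ and $\zeta$. Both feasible sets are convex, so first-order optimality gives
$$y'^\top y+\lambda_t^\top\xi\ge\hat J\quad\text{for every head},\tag{14}$$
$$\eta'^\top\eta+(P_tz_{t+1})^\top\zeta-\lambda_t^\top\xi\ge J_t-\hat J\quad\text{for every tail}.\tag{15}$$
The zero tail gives $\hat J\ge J_t\ge|x_t|^2>0$. The inherited head gives $\sqrt{c_t'c_t}+\lambda_t^\top z_t\ge\hat J$, which is the first part of (13).

Put $\varrho^2=c_t'+\|\lambda_t\|_*^2$ and $\alpha=\hat J/\varrho^2$. The last inequality and Cauchy–Schwarz give $\hat J^2\le\varrho^2(c_t+W(z_t))$. Hence $\xi:=\alpha\bar P^{-1}\lambda_t$ satisfies
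$$W(\xi)\le\alpha^2\varrho^2\le c_t+W(z_t)<\bar c.$$
By (8), some tail from $\xi$ has $|\eta|^2+W(\zeta)\le W(\xi)$. Since $\lambda_t^\top\xi=\hat J-\alpha c_t'$, inequality (15) and Cauchy–Schwarz yield
$$J_t\le\alpha c_t'+\eta'^\top\eta+(P_tz_{t+1})^\top\zeta\le a\sqrt{\alpha^2c_t'+W(\xi)}=\frac{a\hat J}{\varrho}.$$
Here we used $c_t'+|\eta'|^2=\ell_t(x_t,u_t)+c_{t+1}$. This is the second part of (13). ∎

**Theorem 3 (Safe terminal cost learning).** *Let $N\ge1$, let $(\bar P,\bar c)$ be a quadratic certificate, and put $\Gamma:=e^{2D(P_0)}$. If $\Gamma W(x_0)<\bar c$, then (9) is always feasible, (10) is well defined, and every $P_t$ is positive definite. Moreover,*
$$\boxed{\ \sum_{t\ge0}\ell_t(x_t,u_t)\le\Gamma\,W(x_0),\qquad W(x_t)\le(\Gamma\Lambda)^2\Big(1-\frac1\Lambda\Big)^tW(x_0).\ }$$
*For $P_0=I$, one has $\Gamma\le\Lambda^{2n}$.*

*Proof.* Abbreviate $\ell_t=\ell_t(x_t,u_t)$ and $W_t=W(x_t)$. While $x_t\ne0$, we have $c_t+z_t^\top P_{t-1}z_t>0$, and we define
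$$L_t:=\exp\big(\Phi(P_{t-1},c_t,z_t)+D(P_t)\big).$$
By (12),
$$c_t+W(z_t)\le L_t.\tag{16}$$
With $b=x_0^\top P_0x_0$, Cauchy–Schwarz gives $\|P_0x_0\|_*^2\ge b^2/W_0$. Since $1+\log s\le s$ for $s>0$, it follows that $L_0\le\Gamma W_0<\bar c$.

*The update.* Suppose that $x_t\ne0$, $P_{t-1},P_t\succ0$ and $L_t<\bar c$. By (16), Lemma 7 applies. Insert its pair $(\gamma,g)$ into Lemma 6 with $P=P_{t-1}$. Then $P^+=P_{t+1}\succ0$ and
$$D(P_{t+1})+1+\log J_t-a^2/J_t\le\Phi(P_{t-1},c_t,z_t).$$
Adding $D(P_t)$ gives
$$D(P_{t+1})+\Phi(P_t,\ell_t+c_{t+1},z_{t+1})\le\log L_t.\tag{17}$$
In particular, (12) implies $\ell_t+c_{t+1}\le L_t$. If $x_{t+1}=0$, no further cost is incurred. Assume from now on that $x_{t+1}\ne0$.

*Removing the first stage.* Write $(P,c,z)=(P_t,c_{t+1},z_{t+1})$ and $b=c+z^\top Pz$. The remainder of the plan is optimal among heads at time $t+1$ for the terminal matrix $P$.

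Take any such head, with cost $\tilde c$ and final state $\tilde z$, and put $U=\tilde c+W(\tilde z)$. First-order optimality and Cauchy–Schwarz give $b^2\le(c+\|Pz\|_*^2)U$. Therefore
$$
\begin{aligned}
\Phi(P,\ell_t+c,z)-\Phi(P,c,z)
&=\log\frac{b+\ell_t}{b}+\frac{\ell_t\,(c+\|Pz\|_*^2-b)}{b(b+\ell_t)}\\
&\ge\log\frac{b+\ell_t}{b}+\frac{b(1+\ell_t/U)}{b+\ell_t}-1\\
&\ge\log(1+\ell_t/U).
\end{aligned}
$$
With (17), this gives $L_{t+1}(1+\ell_t/U)\le L_t$. So $L_{t+1}<\bar c$, and the induction continues.

The inherited head has $U\le L_{t+1}$ by (16). Some head also has $U\le W_{t+1}$: use (8) if $W_{t+1}<\bar c$, and the inherited head otherwise. Consequently,
$$L_{t+1}+\ell_t\le L_t,\qquad L_{t+1}\Big(1+\frac{\ell_t}{W_{t+1}}\Big)\le L_t.\tag{18}$$

*The bounds.* Summing the first inequality gives the cost bound. If the state reaches zero, use $\ell_t\le L_t$ for the last step.

If $x_T\ne0$, the second inequality gives
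$$\prod_{t<T}\frac{W_{t+1}+\ell_t}{W_t}\le\frac{L_0}{W_0}\,\frac{W_T}{L_T}.\tag{19}$$
The right-hand side is at most $\Gamma\Lambda$, because $W_T\le\Lambda\ell_T\le\Lambda L_T$. Put $q=1-1/\Lambda\ge1/2$. The weighted arithmetic–geometric mean inequality yields
$$\frac{W_{t+1}+\ell_t}{W_t}\ge q\,\frac{W_{t+1}}{qW_t}+(1-q)\ge\Big(\frac{W_{t+1}}{qW_t}\Big)^q.$$
Thus $W_T\le(\Gamma\Lambda)^{1/q}q^TW_0$, which proves the decay bound. Finally, $I\preceq\bar P\preceq\Lambda I$ gives $D(I)\le n\log\Lambda$. ∎

The decay factor equals the contraction factor of [1]. The theorem covers all initial states when $\bar c=\infty$. This includes stabilizable time-invariant plants without constraints, and Schur-stable time-invariant plants with only input constraints.

**Corollary 2 (Optimal inputs without excitation).** *Under the assumptions of Theorem 3, let the stages be time invariant and let $0\in\operatorname{int}\mathbb Z$. With $K^\star$ the optimal LQR gain,*
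$$\sum_{t:\,x_t\ne0}\frac{|u_t-K^\star x_t|^2}{|x_t|^2}<\infty.$$

*Proof.* By (8), the plant is stabilizable. Let $P^\star$ be the stabilizing Riccati solution and $W^\star(x)=x^\top P^\star x$. We may assume that $x_t\ne0$ for all $t$.

Since $W_t\to0$, infinitely many $t$ satisfy $W_{t+1}\le W_t$. At those times, (18) gives $L_{t+1}\le L_t/(1+1/\Lambda)$. Hence $L_t\to0$, and the planned stage costs $\ell_t+c_{t+1}\le L_t$ tend to zero. From some time $t_0$ onward, all planned constraints are inactive. The plans and costates then coincide with those of the unconstrained plant.

For that plant, $(P^\star,\infty)$ is a quadratic certificate. We can therefore apply (16) and (19) from time $t_0$ with $W^\star$ and the corresponding potential $L_t^\star$. Optimality of $W^\star$ gives
$$L_t^\star\ge c_t+W^\star(z_t)\ge W^\star(x_t),$$
so the products in (19) are bounded. By completion of squares, their factors are
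$$1+\frac{(u_t-K^\star x_t)^\top(R+B^\top P^\star B)(u_t-K^\star x_t)}{W^\star(x_t)}.$$
The claim follows. ∎

*Remark 3 (Scope).* Corollary 2 concerns the applied inputs. It does not assert $P_t\to P^\star$, since a single trajectory may stay in a subspace. For $N=1$, Theorems 1 and 3 also apply to $x^+=A(x)x+B(x)u$ when the pairs $(A(x),B(x))$ share a certificate of the required kind, because both theorems hold for every sequence of such stages. □

## VI. Example

Let $Q=I$, $R=1$ and $x_0=e_1\in\mathbb R^2$. Let the plant alternate between
$$(A,B)=(2e_2e_1^\top,\ \beta e_2)\quad\text{and}\quad(A,B)=(2e_1e_2^\top,\ \beta e_1),$$
with $\beta=2^{-N}/5$. The state stays on the coordinate axes, and its active coordinate obeys $\xi^+=2\xi+\beta u$. Deadbeat control shows that $\bar P=(1+4/\beta^2)I$ is a certificate.

Learning the LQR solution of the latest model fails here. Each $A$ is nilpotent, so each frozen Riccati solution is at most $I+A^\top A\preceq5I$. With any terminal matrix $0\preceq P\preceq5I$, the zero plan costs at most $6\cdot4^N|x_t|^2$. Hence $|u_t|\le\sqrt6\,2^N|x_t|$ and $|x_{t+1}|\ge1.5|x_t|$.

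In contrast, Theorem 3 shows that (10) stabilizes this plant for every $N$. For $N=1$ and $P_0=I$, the matrices remain diagonal. The entry $p_t$ that weights the next state satisfies
$$p_{t+1}=1+\frac{4p_t}{1+\beta^2p_t},\qquad|x_{t+1}|=\frac{2|x_t|}{1+\beta^2p_t}.$$
This is the Riccati iteration of the scalar system that the trajectory actually follows. Its limit exceeds $3/\beta^2$, so the state eventually shrinks by more than half at each step.

## VII. Conclusions

For unconstrained time-varying linear plants, the existence of a common valid terminal cost is enough for learning to succeed with any horizon. For $n\ge4$, the logarithm of the minimax cost has the exact order $\log\Lambda+(\Lambda/N)^{(n-3)/2}$. At polynomial cost, learning without structural assumptions therefore shortens the classical horizon $\Lambda\log\Lambda$ by only a power of $\log\Lambda$. A quadratic certificate removes this obstruction. One costate-based update per step then gives a polynomial cost for every horizon, and it respects convex constraints on an explicit sublevel set.

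We have not determined whether the cost is polynomial for $n=3$, or whether an efficient algorithm attains Theorem 1. Disturbances and errors in the previewed model are also outside the present analysis.

## References

[1] T. M. J. T. Baltussen, N. P. Lawrence, A. Katriniok, A. Mesbah, and W. P. M. H. Heemels, "Policy iteration over terminal cost functions: From LQR to MPC," arXiv preprint, Nov. 2026.

[2] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[3] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control Optim.*, vol. 48, 2010.

[4] M. V. Kothare, V. Balakrishnan, and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, 1996.

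[5] F. Blanchini and S. Miani, "Stabilization of LPV systems: State feedback, state estimation, and duality," *SIAM J. Control Optim.*, vol. 42, 2003.

[6] G. Qu, Y. Shi, S. Lale, A. Anandkumar, and A. Wierman, "Stable online control of linear time-varying systems," in *Proc. L4DC*, 2021.

[7] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," in *Proc. NeurIPS*, 2021.

[8] A. Weiss, I. Kolmanovsky, and D. S. Bernstein, "Forward-integration Riccati-based output-feedback control of linear time-varying systems," in *Proc. ACC*, 2012.

[9] M. Kamaldar, "Iterative state- and control-dependent model predictive control: A Jacobian-free formulation for constrained nonlinear systems," arXiv:2608.15322, 2026.

[10] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. COLT*, 2021.

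[11] J. Yu, V. Gupta, and A. Wierman, "Online stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[12] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[13] T. Hu and Z. Lin, "Composite quadratic Lyapunov functions for constrained control systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[14] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[15] A. Fiat and M. Mendel, "Better algorithms for unfair metrical task systems and applications," *SIAM J. Comput.*, vol. 32, 2003.

[16] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

[17] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

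[18] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[19] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, 1989.

[20] P. J. Werbos, "Approximate dynamic programming for real-time control and neural modeling," in *Handbook of Intelligent Control*. Van Nostrand Reinhold, 1992.

[21] R. E. Schapire and M. K. Warmuth, "On the worst-case analysis of temporal-difference learning algorithms," *Mach. Learn.*, vol. 22, 1996.

[22] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[23] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. Interscience, 1948.
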